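# A short proof of a corrected convergence theorem for the hybrid Hooke and Jeeves—Direct method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Price, Robertson, and Reale on their hybrid Hooke and Jeeves—DIRECT method has three cases. The first asserts that every cluster point of the grid local minimizers is an open set essential local minimizer. This assertion is shown to be false, even for a Lipschitz function of one variable, so the theorem cannot be proved as printed. A corrected theorem is derived from one count of boxes. The second and third cases are unchanged. The first holds at each cluster point where the objective is lower semicontinuous and which is approached with unbounded DIRECT effort per unit volume. Neither condition can be omitted. If DIRECT is made to halt on sufficient decrease, the condition on effort disappears. Only lower semicontinuity at the cluster point is then assumed.

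**keywords:** direct search, DIRECT, non-smooth, essential local minimizer, counterexample, sufficient decrease.

## 1 Introduction

This paper concerns the method HJDIRECT of Price, Robertson, and Reale [7] for the problem

$$\min_x f(x), \qquad f:R^n\to R\cup\{+\infty\}.$$

The method follows Hooke and Jeeves [4] until it stalls at a point $z_m$. It then calls the DIRECT algorithm of Jones, Perttunen, and Stuckman [5] to look for a lower point near $z_m$. As in [7], a point $z_*$ is an *open set essential local minimizer* if it has a neighbourhood containing no non-empty open set on which $f<f(z_*)$.

Theorem 7 of [7] places no condition on $f$. It asserts that exactly one of the following occurs, where $\{x_k\}$ is the sequence of all iterates.

(a) There are infinitely many $z_m$, and all their cluster points are open set essential local minimizers.

(b) There are finitely many $z_m$ and $x_k$, and the last $z_m$ is such a minimizer.

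(c) There are finitely many $z_m$, and $\{x_k\}$ is infinite and unbounded.

This statement is false. Consider

$$f(x)=\begin{cases} x & x>0\\ 1-x & x\le 0.\end{cases} \tag{1}$$

Its level sets are bounded, so any descent method has bounded iterates. This excludes (c), and means that an infinite sequence $\{z_m\}$ has a cluster point. But (1) has no open set essential local minimizer, which excludes (a) and (b). The natural remedy is to assume lower semicontinuity. That is not enough: Section 5 gives a Lipschitz function for which the theorem still fails.

We therefore prove two corrected statements. Theorem 4 is for the published algorithm. It keeps (b) and (c), and proves (a) at the *refined* cluster points (Definition 3) where $f$ is lower semicontinuous. Every cluster point is refined if, for example, the iterates converge or the grid sizes tend to zero. Theorem 6 changes the halting test of DIRECT, and proves (a) at every cluster point where $f$ is lower semicontinuous.

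The ingredients have well known origins. That DIRECT samples densely because it keeps cutting a largest box goes back to [5], and Proposition 2 below is a quantitative form of this. The contradiction from an open ball of lower points, and the argument for (c), come from [7]. Lattice arguments for pattern search were developed by Torczon [8]. The word 'refined' is adapted from the refining subsequences of Audet and Dennis [2]. Sufficient decrease is a standard substitute for a lattice, and is surveyed in [6].

The closest later work is by Audet, Bouchet, and Bourdin. In [1] they refute and repair a different result on discontinuous functions, due to Vicente and Custódio [9]. In [3] they show that dense trial directions need not give dense trial points when the iterates alternate between two limit points. They restore density with a covering step, and obtain local optimality under assumptions which include lower semicontinuity. Our Lipschitz example exhibits a similar effect. Their example is steered by a freely chosen search step, whereas ours must be steered by the objective function alone.

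Sections 2 and 3 recall the algorithm, and Section 4 proves the corrected theorems. Section 5 gives the Lipschitz counterexample and compares the argument with that of [7]. No result from the literature is used in the proofs.

## 2 The Algorithm

We consider the non-smooth version of HJDIRECT. As in the analysis in [7], there is no minimum grid size and no limit on the number of function evaluations, so a run never terminates. Throughout, $\|\cdot\|$ is the maximum norm. In the following statement $x$ is the current iterate.

1. Choose $x_0$ and a grid size $h_1>0$. Put $x=x_0$, $v=0$ and $m=1$.
2. Starting from $x+v$, take the coordinates in some order and alter each by $\pm h_m$ if that lowers $f$. Call the result $y$.
3. If $f(y)<f(x)$, put $v=y-x$. A finite ray search then gives the next iterate $y+\alpha v$, where $\alpha\ge0$ is an integer and $f(y+\alpha v)\le f(y)$, and the method returns to step 2.
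4. Otherwise, if $v\ne0$, put $v=0$ and return to step 2.
5. Otherwise record the *grid local minimizer* $z_m=x$ and call DIRECT. If it returns a point $y$, make $y$ the next iterate, put $v=y-z_m$, and let $h_{m+1}$ be the least non-zero $|v_i|$. Increase $m$ by one and return to step 2.

The rules of [7] for ordering the coordinates and choosing $\alpha$ play no part here. The values $f(x_k)$ decrease strictly, and hence so do the values $f(z_m)$.

## 3 The Direct subalgorithm

Fix $0<h_{\rm meso}\le h_{\rm macro}$. The $m^{\rm th}$ call of DIRECT works on the cube $\Omega_m=z_m+\frac32 s_m[-1,1]^n$, where

$$s_m=\begin{cases}h_m & h_m>h_{\rm macro}\\ \min\{h_{\rm macro},\max\{81h_m,h_{\rm meso}\}\} & \text{otherwise.}\end{cases} \tag{2}$$

In particular $s_m\ge h_{\rm meso}$.

The call maintains a partition of $\Omega_m$ into boxes, and evaluates $f$ at their centres. To *cut* a box is to divide it into three equal boxes by trisecting a longest edge. Hence the edges of any box differ by a factor of at most 3, and a centre remains a centre. A box produced by $j$ successive cuts has *level* $j$ and volume $3^{-j}(3s_m)^n$.

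The call starts from the single box $\Omega_m$. If $h_m>h_{\rm macro}$, the central box is first cut once in each coordinate. The $2n$ extra centres this gives are already known to be no lower than $z_m$. Each iteration then selects some boxes and cuts each of them once. The call halts on finding a centre lower than $z_m$, and returns such a centre. Let $r_m\le\infty$ be the number of iterations it begins.

**Definition 1** ([7]) *A selection rule is* **valid** *if every iteration cuts a box of least level, that is, of greatest volume.*

Section 4 allows any valid rule. Section 5 uses the particular rule of [7], which selects the boxes that are Pareto optimal for low centre value and low level.

One elementary observation is needed. Suppose call $m$ halts, and put $\delta_m=3^{-n-r_m}s_m$. No level exceeds $n+r_m$, so every edge length is an integer multiple of $\delta_m$. Each new centre is displaced from an old one by such a length along a coordinate axis. Hence $h_{m+1}$ and the components of $v$ in step 5 are integer multiples of $\delta_m$. Steps 2–4 form only integer combinations of these, so

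$$\text{all iterates from } z_m \text{ until the next call lie in } z_m+\delta_m Z^n. \tag{3}$$

Similarly, the iterates before the first call lie in $x_0+h_1Z^n$.

## 4 Convergence Results

We begin by counting how long a large box can survive.

**Proposition 2** *If some box has an edge of length at least $2\eta>0$ at the start of iteration $r$ of call $m$, then $r\le(7s_m/\eta)^n$.*

**Proof:** That box has volume at least $(2\eta/3)^n$. The greatest volume never increases, so each of the first $r$ iterations selects a box of at least this volume. The level $j$ of such a box satisfies $3^j\le Q$, where $Q=(9s_m/(2\eta))^n$. At most $3^j$ boxes of level $j$ ever arise, and none is selected twice. Summing over $j$ gives $r\le\frac32Q\le(7s_m/\eta)^n$. □

**Definition 3** *A cluster point $z_*$ of $\{z_m\}$ is* **refined** *if $z_m\to z_*$ and $r_m/s_m^n\to\infty$ along some subsequence.*

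**Theorem 4** *For any $f:R^n\to R\cup\{+\infty\}$ and any valid selection rule, a run of* HJDIRECT *falls under exactly one of these cases.*

*(a) There are infinitely many $z_m$, and each refined cluster point at which $f$ is lower semicontinuous is an open set essential local minimizer.*

*(b) There are finitely many $z_m$ and $x_k$, and the last $z_m$ is an open set essential local minimizer.*

*(c) There are finitely many $z_m$, and $\{x_k\}$ is infinite and unbounded.*

**Proof:** The cases are mutually exclusive. If steps 2–4 repeat forever, they produce infinitely many distinct iterates on one lattice, by (3). This gives (c).

Otherwise either the last call has $r_m=\infty$, or there are infinitely many calls. Accordingly, let $z_*$ be the last $z_m$, or any refined cluster point at which $f$ is lower semicontinuous. Since $f(z_m)$ decreases, in both cases

$$f(z_*)\le f(z_m)\quad\text{for all } m. \tag{4}$$

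Suppose $z_*$ is not an open set essential local minimizer. Then $f<f(z_*)$ on some ball $B=\{x:\|x-\theta\|<\eta\}$ with $\eta>0$ and $\|\theta-z_*\|<h_{\rm meso}$.

Take any $m$ with $\|z_m-z_*\|\le h_{\rm meso}/2$, so that $\theta\in\Omega_m$. By (4), a centre in $B$ would halt the call. Hence at the start of every iteration, a box containing $\theta$ has its centre outside $B$, and so has an edge of length at least $2\eta$. Proposition 2 gives

$$r_m/s_m^n\le(7/\eta)^n .$$

This contradicts $r_m=\infty$ in the first case, and Definition 3 in the second. □

Refinement can often be read off from the iterates.

**Corollary 5** *Suppose $\{z_m\}$ is infinite. All its cluster points are refined if $h_m\to0$, or if $\{x_k\}$ is bounded and $z_{m+1}-z_m\to0$. In particular this holds if $\{x_k\}$ converges. For such runs and lower semicontinuous $f$, every cluster point is an open set essential local minimizer.*

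**Proof:** Step 5 makes $h_{m+1}$ at most the distance between two iterates. So under either hypothesis $\{h_m\}$, and with it $\{s_m\}$, is bounded. By (3) and the remarks preceding it, both $h_{m+1}$ and $\|z_{m+1}-z_m\|$ are at least $\delta_m\ge3^{-n-r_m}h_{\rm meso}$. Hence $r_m\to\infty$, and Theorem 4 applies. □

To remove all conditions on the run, fix $\gamma>0$ and replace the halting test of DIRECT by the following one. After each iteration, let $y$ be a lowest centre and let $\ell$ be the longest edge of any current box. The call halts and returns $y$ if

$$f(y)<f(z_m)-\gamma\ell. \tag{5}$$

The published test corresponds to $\gamma=0$. Proposition 2 and (3) do not depend on which test is used.

**Theorem 6** *With the halting test (5), Theorem 4 holds with the word 'refined' deleted.*

**Proof:** Case (c) is as before. Otherwise let $z_*$ be the last $z_m$, or any cluster point at which $f$ is lower semicontinuous, so that (4) holds. Suppose $z_*$ is not an open set essential local minimizer, and choose $B$ as before. If $\|z_m-z_*\|\le h_{\rm meso}/2$, then call $m$ has a centre in $B$ as soon as $\ell<2\eta$.

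If the last call never halts, then $\ell\to0$ by Proposition 2. Some centre therefore falls in $B$, and (5) eventually holds. This is a contradiction.

If there are infinitely many calls, let $\ell_m$ be the final value of $\ell$ in call $m$. By (5), $\gamma\ell_m<f(z_m)-f(z_{m+1})$. The values $f(z_m)$ are finite for $m\ge2$, decreasing, and bounded below by (4), so $\ell_m\to0$. Hence some call has a centre in $B$. It returns a point lower than $z_*$, so $f(z_{m+1})<f(z_*)$, contrary to (4). □

## 5 Counterexamples and Discussion

Lower semicontinuity cannot be omitted from either theorem. For Theorem 6 this was shown by (1). For Theorem 4, take (1) with $0<x_0<1$. Cases (b) and (c) are impossible, so $\{z_m\}$ is infinite. The iterates decrease within $(0,1)$ and so converge. Their limit is refined by Corollary 5, but is not an open set essential local minimizer.

The next result shows that 'refined' cannot be omitted from Theorem 4. The iterates sweep back and forth through ten narrow wells, and DIRECT searches finely only at the two ends of each sweep.

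**Proposition 7** *There is a Lipschitz function $f:R\to R$ with bounded level sets, and a run of the published algorithm on it, for which $\{z_m\}$ has a cluster point that is not an open set essential local minimizer.*

**Proof:** Take $h_{\rm meso}=1$ and $h_{\rm macro}=81$, which is the ratio used in the experiments of [7]. Take $x_0=-1/6$ and $h_1=1/3$. Define

$$P=\{0,1,82,83,164,165,246,247,328,329\},\qquad d(x)=\min_{p\in P}\max\{p-x,\,3(x-p)\},$$

$$g(x)=d(x)\Big(4+\cos\big(\pi\log_3(2d(x))\big)\tanh x\Big),$$

with $g=0$ on $P$. Off $P$ we have $3d<g<5d$. Let

$$f(x)=g(x)-20\max\{0,\min\{x-165,\;165.5-x\}\}.$$

The functions $d$ and $u\mapsto u\cos(\pi\log_3(2u))$ are Lipschitz, and $d(x)\,{\rm sech}^2x$ is bounded. So $f$ is Lipschitz, and it tends to infinity with $|x|$. Also $f(165)=0$, while $f(x)<(15-20)(x-165)<0$ on $(165,165.25)$. Hence 165 is not an open set essential local minimizer.

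We show that the run on $g$ has 165 as a cluster point and evaluates no point of $(165,165.5)$. The run on $f$ is then identical, which proves the result.

*The wells.* For integers $t\ge1$ put $a_t=3^{-t}/2$. Let $\Lambda_t=-a_t+3^{-t}Z$ be the set of odd multiples of $a_t$, and let $W_t=P-a_t\subset\Lambda_t$. On $W_t$ we have $d=a_t$, and so

$$g(x)=a_t\big(4+(-1)^t\tanh x\big)<5a_t .$$

On the rest of $\Lambda_t$ we have $d\ge3a_t$, and so $g>9a_t$. Thus the points of $W_t$ are the lowest in $\Lambda_t$. Their values decrease strictly from left to right for odd $t$, and from right to left for even $t$.

We claim that $\{z_m\}$ lists $W_1$ from highest to lowest, then $W_2$ from highest to lowest, and so on. The steps within $W_t$ then have lengths $1,81,1,\dots,81,1$, and the step from $W_t$ to $W_{t+1}$ has length $3^{-t-1}$. The claim is proved by induction on $m$. The points $x_0\pm\frac13$ lie in $\Lambda_1\setminus W_1$, so $z_1=x_0$, which is the highest point of $W_1$. In one dimension $h_{m+1}$ is the length of the step made by DIRECT. So by (2), each $s_m$ along the claimed path lies in $\{1,3,9,27,81\}$.

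*The points sampled by DIRECT.* Write $z=z_m$. Let $\sigma\le s_m$ be an integer power of 3, and suppose $z$ is strictly lower than every other point of $(z+3\sigma Z)\cap\Omega_m$. Then DIRECT reaches an iteration whose new centres include $z\pm\sigma$, and up to the end of that iteration all other centres lie in $z+3\sigma Z$.

To see this, note that while all centres lie in $z+3\sigma Z$, the central box is strictly lowest. It is therefore cut at every iteration, and by the Pareto rule any other selected box is at least three times as long. Cutting a box of length at least $9\sigma$ keeps the centres in $z+3\sigma Z$. When the central box has length $3\sigma$, cutting it gives $z\pm\sigma$.

*The calls.* Let $z\in W_t$. There are three kinds of call.

(i) The next point of $W_t$ is at distance 1. The points of $\Lambda_t$ lower than $z$ are at distances 1, 82, 83, or at least 164. None of the first three is a multiple of 3, and $\Omega_m$ has half-width at most 121.5. So we may take $\sigma=1$. Exactly one of $z\pm1$ is lower than $z$, and the call returns this next point of $W_t$.

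(ii) The next point of $W_t$ is at distance 81. The previous step had length 1, so $s_m=81$. The first iteration has new centres $z\pm81$, and returns the next point of $W_t$.

(iii) The point $z=p-a_t$ is the lowest in $W_t$, so that $p$ is 0 or 329. We may take $\sigma=3^{-t-1}$, since then $z+3\sigma Z=\Lambda_t$. Here $z+\sigma=p-a_{t+1}$ and $d(z-\sigma)=5a_t/3$. Therefore

$$g(z+\sigma)<5a_t/3<g(z)<5a_t<g(z-\sigma).$$

The call returns $p-a_{t+1}$, which is the highest point of $W_{t+1}$.

*The Hooke and Jeeves phases.* Suppose DIRECT has reached $x$ by a step $v$. If none of $x-v$, $x+v$, $x+2v$ is lower than $x$, then steps 2–4 examine no other new point, and $z_{m+1}=x$. The point $x-v=z_m$ is higher than $x$. For the other two points, consider each kind of call.

- After (i), the lower points of $\Lambda_t$ are at distance at least 81, which excludes 1 and 2.
- After (ii), their distances are congruent to 0 or 1 modulo 82, which excludes 81 and 162.
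- After (iii), both $x+v$ and $x+2v$ lie in $\Lambda_{t+1}\setminus W_{t+1}$.

This completes the induction.

It follows that $165-a_t$ is a grid local minimizer for every $t$, so 165 is a cluster point. Calls of kinds (i) and (ii), and the phases after them, evaluate only points of $Z-a_t$, where $a_t\le1/6$. All other evaluations are within 122 of 0 or 329. No evaluation lies in $(165,165.5)$, as required. □

The two examples locate the gaps in [7]. First, the proof of its Theorem 7 treats the discovery of a point lower than $z_*$ as a contradiction. This needs (4), which fails for (1).

Second, its Proposition 6 asserts that along every bounded infinite subsequence of $\{z_m\}$, the grid sizes have lower limit zero and the cost of the calls is unbounded. Along the subsequence $165-a_t$, however, $h_m\in\{1,81\}$ and $r_m\le5$. The argument in [7] places such a subsequence on at most two grids. In fact the short steps taken between its members shift the grid infinitely often.

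When $\{s_m\}$ is bounded, Definition 3 asks for exactly the unbounded cost which that proposition was meant to supply. Theorem 4 assumes this property, and we do not claim that every run has a refined cluster point. Corollary 5 verifies the property under conditions on the iterates, and Theorem 6 dispenses with it.

The proofs are simpler than the argument in [7] in three respects. An explicit count replaces the limit taken uniformly over all selection rules. One contradiction covers both (a) and (b) in Theorem 4. Finally, grids from different calls are never compared, so no arithmetic relation between $h_{\rm macro}$ and $h_{\rm meso}$ is needed. In Theorem 6 that comparison is replaced by the inequality $\gamma\ell_m<f(z_m)-f(z_{m+1})$.

## 6 Conclusion

Theorem 7 of [7] fails as printed, even for Lipschitz functions. Its second and third cases are correct, and its first holds at refined cluster points where the objective is lower semicontinuous. Both restrictions are needed for the published algorithm. With a sufficient decrease test in DIRECT, the first case holds at every cluster point where the objective is lower semicontinuous. The effect of that test on numerical performance has not been examined.

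## References

[1] C. Audet, P.-Y. Bouchet, and L. Bourdin, Counterexample and an additional revealing poll step for a result of "Analysis of direct searches for discontinuous functions", *Math. Programming*, **208** (2024), 411–424.

[2] C. Audet and J. E. Dennis Jr., Analysis of generalized pattern searches, *SIAM J. Opt.*, **13** (2003), 889–903.

[3] P.-Y. Bouchet, C. Audet, and L. Bourdin, Convergence towards a local minimum by direct search methods with a covering step, arXiv:2401.07097 (2024).

[4] R. Hooke and T. A. Jeeves, "Direct search" solution of numerical and statistical problems, *J. Assoc. Computing Machinery*, **8** (1961), 212–229.

[5] D. R. Jones, C. D. Perttunen, and B. E. Stuckman, Lipschitzian optimization without the Lipschitz constant, *J. Opt. Theory Applic.*, **79** (1993), 157–181.

[6] T. G. Kolda, R. M. Lewis, and V. Torczon, Optimization by direct search: new perspectives on some classical and modern methods, *SIAM Review*, **45** (2003), 385–482.

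[7] C. J. Price, B. L. Robertson, and M. Reale, A hybrid Hooke and Jeeves—Direct method for non-smooth optimization, *Advanced Modeling and Optimization*, **11** (2009), 43–61.

[8] V. Torczon, On the convergence of pattern search algorithms, *SIAM J. Opt.*, **7** (1997), 1–25.

[9] L. N. Vicente and A. L. Custódio, Analysis of direct searches for discontinuous functions, *Math. Programming*, **133** (2012), 299–325.
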